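# Clipped Heavy-Ball Momentum Is the Optimal $\ell_\infty$ Attack on Gaussian Losses, and Its Rate Is Exactly $1/T$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based $\ell_\infty$ attacks take a few sign steps on a non-concave loss in very high dimension. Clipped momentum has been proposed as a replacement for the sign, but its guarantees require a concave loss and do not compare the two at practical budgets. We make this comparison for losses with independent Gaussian Taylor coefficients. For every budget $T$, we determine the largest loss attainable with $T$ gradient queries as the dimension grows. It is attained by a heavy-ball method that softly clips each coordinate and takes a sign only at the last step. Its distance to the best value attainable with any bounded budget is $\Theta(1/T)$ for every nonlinear loss in the model, so no attack converges faster. Every sign-step attack with predetermined step-sizes is strictly suboptimal for each $T\ge2$. MI-FGSM with its standard step-size stays a constant below the limit for all $T$.

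## 1 Introduction

An $\ell_\infty$ attack maximizes a model's loss over a box around an input. The standard solvers are FGSM (Goodfellow et al., 2015), I-FGSM (Kurakin et al., 2017), PGD (Madry et al., 2018) and MI-FGSM (Dong et al., 2018). Each moves along the sign of a gradient or of a momentum vector.

The paper *Provable Convergence of Clipped Normalized-gradient Heavy-Ball Momentum for Adversarial Attacks* argues that the sign discards useful information and should be replaced by clipping. Its method, clipped NGM, improves on MI-FGSM experimentally and has an $O(1/\sqrt T)$ guarantee for concave losses. That guarantee scales with the Euclidean diameter of the box. It beats the trivial bound only when $T$ is comparable to the dimension $N$, whereas the experiments use $T=10$ and $N>10^5$.

This leaves a basic question open. With a few gradients of a non-concave loss in high dimension, what is the best attack, and does it clip or take signs? We answer it for losses whose Taylor coefficients are independent Gaussian tensors. The linear case of this model is the one for which FGSM was designed. Our contributions are as follows.

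- We give an exact formula for the optimal value $V_T$ over all adaptive randomized $T$-query attacks. A clipped heavy-ball method attains it for every $T$.
- We prove that $V_\infty-V_T=\Theta(1/T)$, where $V_\infty=\lim_T V_T$. Accuracy $\eta$ therefore costs $\Theta(1/\eta)$ queries.
- We prove that sign-step attacks with predetermined step-sizes miss $V_T$ for every $T\ge 2$, however the signs are chosen.

## 2 Related Work

### 2.1 Momentum, Sign and Clipping

Scale the perturbation so that it lies in $\mathbf Q=[-1,1]^N$, and let $J(x)$ be the resulting increase in loss. Projected heavy-ball momentum (HB; Polyak, 1964) is
$$x_{t+1}=P_{\mathbf Q}[x_t+\alpha_t\nabla J(x_t)+\beta_t(x_t-x_{t-1})].$$
MI-FGSM starts from $x_1=m_0=0$ and iterates
$$m_t=\mu m_{t-1}+\frac{\nabla J(x_t)}{\|\nabla J(x_t)\|_1},\qquad x_{t+1}=x_t+\frac1T\operatorname{sign}(m_t).\tag{1}$$
The case $\mu=0$ is I-FGSM. Clipped NGM replaces the sign by norm clipping, followed by $P_{\mathbf Q}$. Sign methods are known to fail on specially constructed convex functions (Karimireddy et al., 2019; Parshakova et al., 2026). Our separation concerns typical smooth instances.

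### 2.2 Optimization of Gaussian Losses

Our model is the mixed $p$-spin Hamiltonian on the cube. Following Subag (2021) and Montanari (2019), El Alaoui et al. (2021) optimize it by message passing with orthogonal increments. They describe the limiting value through a martingale control problem and its Parisi-type dual. Under regularity assumptions, they reach accuracy $\eta$ with $O(\eta^{-2})$ gradients. Sellke (2021) adds a linear term, and Huang & Sellke (2021) prove a matching barrier for Lipschitz algorithms in even models. Mourrat (2025) surveys the martingale formulas.

These works identify the value reached as the number of iterations grows. We borrow their control viewpoint to find the optimum at each finite budget and the optimal rate. Optimality at a fixed iteration count was previously known for statistical estimation (Celentano et al., 2020). We also use the Gaussian conditioning technique of Bolthausen (2014) and a discrete analogue of the control representation of Auffinger & Chen (2015).

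## 3 The Proposed Clipped HB and Its Optimal Convergence

**Assumption 3.1.** *For fixed $d\ge2$ and $b_1,\dots,b_d$ with $b_d\neq0$,*
$$J(x)=\sum_{p=1}^d b_pN^{(1-p)/2}\langle G_p,x^{\otimes p}\rangle,$$
*where all entries of the tensors $G_p$ are independent standard normal variables.*

Thus $\mathbb E J(x)J(x')=N\xi(\langle x,x'\rangle/N)$, where $\xi(q)=\sum_p b_p^2q^p$.

A *$T$-query attack* chooses $x_1,\dots,x_T\in\mathbb R^N$, observes $J$ and $\nabla J$ at each, and outputs $x_{T+1}\in\mathbf Q$. Each choice is an arbitrary measurable function of the earlier answers and an independent seed. Limits are taken as $N\to\infty$ with $T$ fixed, and "w.h.p." means with probability tending to one.

Let $Z$ be standard normal. For $c,\lambda\in[0,\infty)^T$, define functions of one variable by
$$U_T(h)=|h|,\qquad W_t(h)=\mathbb E\,U_t(h+c_tZ),\qquad U_{t-1}(h)=\max_{u\in\mathbb R}\Big\{W_t(h+\lambda_tu)-\frac{\lambda_t}2u^2\Big\}.\tag{2}$$
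They are even, convex, 1-Lipschitz and at least $|h|$. Let $\phi_t$ be the right derivative of $U_t$. Set
$$\mathcal P(c,r,\lambda)=U_0(0)-\frac12\sum_t\lambda_tr_t,\qquad V_T=\max_{0\le r_1\le\dots\le r_T\le1}\ \inf_{\lambda\ge0}\mathcal P(c(r),r,\lambda),\tag{3}$$
where $c_1(r)^2=\xi'(r_1)$ and $c_t(r)^2=\xi'(r_t)-\xi'(r_{t-1})$ for $t\ge2$.

**Lemma 3.2.** *We have $0<V_1<V_2<\dots\le\sqrt{\xi'(1)}$. The maximum in (3) is attained. Every maximizer has $r_T<1$ and all $c_t>0$, and its infimum is attained at some $\lambda$ with $\lambda_t>0$ for $t\ge2$. For $t<T$, the map $\phi_t$ is strictly increasing with values in $(-1,1)$.*

The proof constructs $\lambda$ together with a law $\pi$ on $[-1,1]$ of second moment $r_1$. These parameters depend only on $\xi$ and $T$.

---
**Algorithm 1** Clipped HB

**Input:** $r,\lambda,\pi$ from Lemma 3.2.

1. Set $x_0=0$ and draw the coordinates of $x_1$ independently from $\pi$.
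2. Set $\beta_1=0$ and $\beta_t=\xi''(r_{t-1})\sum_{s\ge t}\lambda_s/\xi''(r_s)$ for $t\ge2$.
3. For $t=1,\dots,T$, compute coordinatewise
$$x_{t+1}=\phi_t\big(\nabla J(x_t)+(\lambda_t-\beta_t)x_t+\beta_t(x_t-x_{t-1})\big).$$

**Output:** $x_{T+1}$.

---

This is HB with weight decay, in which the soft clipping map $\phi_t$ replaces $P_{\mathbf Q}$. Only $\phi_T$ is a sign. Unlike clipped NGM, the method clips each coordinate rather than the norm.

**Theorem 3.3 (Optimality at every budget).** *Let Assumption 3.1 hold and let $\eta>0$. Every $T$-query attack satisfies $J(x_{T+1})/N\le V_T+\eta$ w.h.p. Algorithm 1 satisfies $J(x_{T+1})/N\to V_T$ in probability.*

**Theorem 3.4 (Exact rate).** *There is $\kappa=\kappa(\xi)>0$ such that, for all $T\ge1$,*
$$\frac\kappa T\le V_\infty-V_T\le\frac{d+1}{2T}\,V_\infty.$$

By Theorem 3.3, $V_\infty$ dominates the value of every method with boundedly many gradients, including message passing. Theorem 3.4 therefore improves the $O(\eta^{-2})$ count of Section 2.2 to $O(1/\eta)$ and shows that this order is necessary.

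The lower bound is an effect of the box. For a purely quadratic loss on a Euclidean ball, the Lanczos method has error $O(T^{-2})$ in the same limit.

A *sign-step attack* has an arbitrary random start and queries $x_{t+1}=P_{\mathbf Q}[x_t+\alpha_ts_t]$. The step-sizes are fixed in advance, and $s_t\in\{-1,0,1\}^N$ may depend on everything observed. Its final output is unrestricted. This class contains I-FGSM, PGD and MI-FGSM.

**Theorem 3.5 (The cost of the sign).** *Let Assumption 3.1 hold.*

*(a) For each $T\ge2$ there is $\kappa_T>0$ such that every $T$-query sign-step attack satisfies $J(x_{T+1})/N\le V_T-\kappa_T$ w.h.p.*

*(b) If $b_1\ne0$, there is $\kappa=\kappa(\xi)>0$ such that, for all $T$ and $\mu\ge0$, method (1) satisfies $J(x_{T+1})/N\le V_\infty-\kappa$ w.h.p.*

In particular, Algorithm 1 with one fixed budget beats (1) at every budget. Part (b) uses the standard step-size $1/T$, while part (a) holds for all schedules. All proofs are in Appendix A.

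## 4 Conclusion and Future Work

On Gaussian losses, clipping is provably better than sign steps. The optimal attack is a clipped heavy-ball method, and its rate is $\Theta(1/T)$. These results concern white-box attacks in a random model. Extending them to trained networks and finding the sharp constant in Theorem 3.4 remain open.

# A Appendix

## A.1 A Scalar Control Problem

A *strategy* consists of:

- a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$;
- standard normal variables $Z_t$, each $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$;
- an $\mathcal F_T$-measurable variable $Y\in[-1,1]$.

Write $X_t=\mathbb E[Y\mid\mathcal F_{t-1}]$ and $a_t=\mathbb E[Z_tY]$. Given $c,\lambda\ge0$, put $H_0=0$ and
$$K_t=H_{t-1}+\lambda_tX_t,\qquad H_t=K_t+c_tZ_t,\qquad\mathcal L=\sum_t c_ta_t+\frac12\sum_t\lambda_t\mathbb EX_t^2.$$

**Lemma A.1.** *(i) The maximum of $\mathcal L$ over strategies is $U_0(0)$.*

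*(ii) For $r\in[0,1]^T$,*
$$\max\Big\{\sum_t c_ta_t:\ \mathbb EX_t^2\ge r_t\text{ for all }t\le T\Big\}=\inf_{\lambda\ge0}\mathcal P(c,r,\lambda).$$

*(iii) If all $c_t>0$, then $W_t$ is smooth, $W_t''>0$, $|W_t'|<1$, and*
$$\phi_{t-1}(h)=W_t'\big(h+\lambda_t\phi_{t-1}(h)\big).\tag{4}$$
*Moreover, every maximizer of $\mathcal L$ satisfies $X_{t+1}=\phi_t(H_t)$ and $X_t=W_t'(K_t)$ for $1\le t\le T$.*

*Proof.* (i) Since $\mathbb E[YX_t]=\mathbb EX_t^2$, backward induction in (2) gives
$$\mathcal L=\mathbb E[YH_T]-\tfrac12\sum\lambda_t\mathbb EX_t^2\le\mathbb E|H_T|-\tfrac12\sum\lambda_t\mathbb EX_t^2\le U_0(0).\tag{5}$$
Conversely, build $H$ using measurable maximizers $u_t$ of (2) in place of $X_t$, and take $Y=\operatorname{sign}H_T$. Then
$$U_0(0)=\sum c_ta_t+\sum\lambda_t\mathbb E[X_tu_t-u_t^2/2]\le\mathcal L.$$

(ii) The attainable vectors $(a_t,\mathbb EX_t^2)_{t\le T}$ form a convex set, since strategies can be mixed with an $\mathcal F_0$-measurable coin. The set is also compact. Indeed, the laws of $(X_1,Z_1,\dots,Z_T,X_{T+1})$ are tight, and weak limits preserve the independence conditions, the martingale identities and these moments. The constraints are feasible, with $Y\equiv1$. Now apply the minimax theorem and (i).

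(iii) The properties of $W_t$ follow by Gaussian smoothing of the non-affine convex function $U_t$. If $U_{t-1}$ is differentiable at $h$ and $u$ is a maximizer in (2), then $U_{t-1}'(h)=W_t'(h+\lambda_tu)$. When $\lambda_t>0$, this also equals $u$. Hence (4) holds almost everywhere, and everywhere by right-continuity.

Equality in (5) forces $Y=\operatorname{sign}H_T$ and makes each $X_t$ a maximizer in (2) at $H_{t-1}$. If $X_{t+1}=\phi_t(H_t)$, conditioning gives $X_t=W_t'(K_t)$. For $t\ge2$, the variable $H_{t-1}$ has a density, so this equals $\phi_{t-1}(H_{t-1})$ almost surely. Backward induction finishes the proof. ∎

**Proof of Lemma 3.2**

Let $\mathcal C$ be the compact convex set of pairs $(a,r)$ for which some strategy has the given $a$ and $\mathbb EX_t^2\ge r_t\ge0$. By Lemma A.1, $V_T$ is the maximum of $F(a,r)=\sum c_t(r)a_t$ over pairs in $\mathcal C$ with $r$ nondecreasing. It is attained and is at most $\sqrt{\xi'(1)}$.

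Mixing $Y=1$ with $Y=\operatorname{sign}Z_1$ shows $V_1>V_0:=0$. Assume inductively that $V_T>V_{T-1}$, and fix an optimal pair and a corresponding strategy.

*The multipliers.* If $c_t=0$, we could drop step $t$ and replace $\mathcal F_{t-1}$ by $\mathcal F_t$ without changing the value. Hence all $c_t>0$ and $r$ is strictly increasing. Put
$$\chi_t=a_t/c_t,\qquad\chi_{T+1}=0,\qquad\lambda_t=2\,\partial_{r_t}F=\xi''(r_t)(\chi_t-\chi_{t+1}).\tag{6}$$
By first-order optimality, $(a,r)$ maximizes $\sum c_ta_t'+\frac12\sum\lambda_tr_t'$ over $(a',r')\in\mathcal C$. Lowering $r_t$ shows that $\lambda_t\ge0$ whenever $r_t>0$.

Test this optimality against any strategy, taking $r_t'$ to be its second moment when $\lambda_t>0$ and zero otherwise. It follows that our strategy maximizes $\mathcal L$ for the positive part $\lambda^+$, that $\mathcal P(c,r,\lambda^+)=V_T$, and that $\mathbb EX_t^2=r_t$ whenever $\lambda_t>0$.

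Lemma A.1(iii) and Gaussian integration by parts give $\chi_t=\mathbb EW_t''(K_t)>0$. Since $\phi_t$ is monotone, $\chi_t\ge\mathbb E\phi_t'(H_t)$, where $\phi_t'$ is the almost-everywhere derivative. Differentiating (4) then gives
$$\chi_t\ge\chi_{t+1}+\lambda_{t+1}^+\,\mathbb EW_{t+1}''(K_{t+1})^2\qquad(t<T).$$
We have $\xi''(r_t)>0$ for $t\ge2$. Backward induction therefore gives $\chi_t>\chi_{t+1}$ for all $t$, with $\lambda_t>0$ for $t\ge2$ and $\lambda_1\ge0$. If $\lambda_1=0$, then $r_1=0$ and $X_1=W_1'(0)=0$.

Thus $\mathbb EX_t^2=r_t$ for all $t$, and $r_T<1$. The properties of $\phi_t$ follow from (4). We take $\pi$ to be the law of $X_1$.

*One more query helps.* Let $E=\{|H_T|\le\eta\}$ and $p=\mathbb P(E)>0$. Add a step and replace $Y$ by $\operatorname{sign}Z_{T+1}$ on $E$. For $t\le T$, the new strategy has
$$a_t'=a_t-\mathbb E[Z_tY1_E],\qquad\mathbb EX_t'^2\ge2\mathbb E[X_tX_t']-r_t=r_t-2\mathbb E[X_tY1_E]=:r_t'.$$
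Also $r_{T+1}':=\mathbb EX_{T+1}'^2=1-p$. For small $\eta$, the vector $r'$ is nonnegative and increasing.

As $\eta\to0$, equation (6) shows that the first $T$ terms of $F$ change by $-\mathbb E[|H_T|1_E]+o(p)=o(p)$. The new term is $c_{T+1}p\sqrt{2/\pi}$, and $c_{T+1}^2\to\xi'(1)-\xi'(r_T)>0$. Hence $V_{T+1}>V_T$. ∎

## A.2 Optimality of Clipped HB

The symbols $O_P$ and $o_P$ refer to $N\to\infty$, and to the Euclidean norm for vectors. The standard net bound on Gaussian tensors gives, w.h.p.,
$$\|\nabla J(x)\|\le C\sqrt N,\qquad\|\nabla^2J(x)\|_{\rm op}\le C\qquad\text{for all }\|x\|\le\sqrt N.\tag{7}$$

**Conditioning.** Apply Gram–Schmidt to $x_1,\dots,x_{T+1}$ to get orthonormal vectors $n_1,\dots,n_{T+1}$. When $x_t$ lies in the preceding span, use instead the first standard basis vector outside that span. Let $P_t$ project onto $S_t=\operatorname{span}(n_1,\dots,n_t)$, and let $P_t^\perp=I-P_t$.

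Take independent standard Gaussian vectors $\zeta_t\in\mathbb R^N$. Let $\mathcal G_0$ be generated by the seed. Let $\mathcal G_t$ also contain $\zeta_1,\dots,\zeta_t$ and the values of $J$ and $\nabla J$ on all of $S_t$. Then $n_t$ is $\mathcal G_{t-1}$-measurable, which is the only property of the attack needed for the conditioning below. Define $R_0=J$ and
$$R_t(x)=J(x)-J(P_tx)-\langle\nabla J(P_tx),P_t^\perp x\rangle\qquad(t\ge1).$$

In any fixed orthonormal basis, distinct monomials of $J$ have independent Gaussian coefficients. Step $t$ reveals exactly the remaining monomials of degree at most one in the variables transverse to $S_t$. The others sum to $R_t$. By induction and rotation invariance, given $\mathcal G_t$, the field $R_t$ is centered Gaussian with covariance
$$N[\xi(u+v)-\xi(u)-\xi'(u)v],\qquad u=\frac{\langle P_tx,x'\rangle}N,\quad v=\frac{\langle P_t^\perp x,x'\rangle}N.\tag{8}$$

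For a deterministic $\omega$ in the unit ball of $\mathbb R^{T+1}$, put
$$y_t=\sqrt N\sum_{s\le t}\omega_sn_s,\qquad w_1=P_1^\perp\nabla J(y_1),\qquad w_t=P_t^\perp[\nabla J(y_t)-\nabla J(y_{t-1})].$$
Then $w_t=P_t^\perp\nabla R_{t-1}(y_t)$. Differentiating (8) shows that, given $\mathcal G_{t-1}$, the vectors $w_t(\omega)$ are jointly centered Gaussian with cross-covariance $\Gamma_t(\omega,\omega')P_t^\perp$, where
$$\Gamma_t(\omega,\omega')=\xi'\Big(\sum_{s\le t}\omega_s\omega_s'\Big)-1_{t\ge2}\,\xi'\Big(\sum_{s<t}\omega_s\omega_s'\Big).$$
Telescoping and (8) give
$$J(y_t)=\sum_{s<t}\langle w_s,y_t\rangle+\sum_{s\le t}R_{s-1}(y_s)=\sum_{s<t}\langle w_s,y_t\rangle+O_P(\sqrt N).\tag{9}$$

Let $r_t=\sum_{s\le t}\omega_s^2$ and $c=c(r)$. Set $z_t=w_t/c_t+P_t\zeta_t$, or $z_t=\zeta_t$ if $c_t=0$. Then $z_t$ is standard Gaussian, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. Moreover $w_t=c_tz_t+O_P(1)$.

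**Proof of Theorem 3.3, upper bound**

Fix $\omega$ and $\lambda\ge0$. Let $h_t=\sum_{s\le t}(c_sz_s+\lambda_sy_s)$ and
$$D_t(h,u)=U_{t-1}(h)-W_t(h+\lambda_tu)+\lambda_tu^2/2\ge0.$$
Given $\mathcal G_{t-1}$, the sum $\sum_iU_t(h_{t,i})$ has variance at most $Nc_t^2$ and mean
$$\sum_iU_{t-1}(h_{t-1,i})+\tfrac12N\lambda_tr_t-\sum_iD_t(h_{t-1,i},y_{t,i}).$$
Iterating this bounds $\|h_T\|_1=\sum_iU_T(h_{T,i})$. By (9),
$$J(y_{T+1})=\langle h_T,y_{T+1}\rangle-N\sum_t\lambda_tr_t+o_P(N).$$

The output equals $y_{T+1}(\hat\omega)$ for a random $\hat\omega$ in the unit ball, and $\langle h_T,x_{T+1}\rangle\le\|h_T\|_1$. Also $\|h_T\|\le C_\lambda\sqrt N$ w.h.p. Using (7), on the event $\|\hat\omega-\omega\|<\delta$ we obtain
$$\frac{J(x_{T+1})}N\le\mathcal P(c,r,\lambda)-\frac1N\sum_iD_T(h_{T-1,i},y_{T,i})+C_\lambda\delta+o_P(1).\tag{10}$$
For each $\omega$, choose $\lambda$ and then $\delta$ so that $\mathcal P+C_\lambda\delta\le V_T+\eta/2$. Finitely many of these neighborhoods cover the unit ball, which proves the bound. ∎

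**Proof of Theorem 3.3, attainment**

Take the optimal strategy from Lemma 3.2. Put $r_0=0$, $r_{T+1}=1$ and $\omega_t^*=\sqrt{r_t-r_{t-1}}$, which is positive for $t\ge2$. Apply the conditioning construction to the auxiliary sequence
$$\bar x_1=x_1,\qquad\bar x_{t+1}=\phi_t(\bar h_t),\qquad\bar h_t=\sum_{s\le t}(c_sz_s+\lambda_s\bar x_s),\qquad z_s=z_s(\omega^*).$$
This is allowed because $\bar x_t$ is $\mathcal G_{t-1}$-measurable. Set $\bar x_0=0$.

The coordinates of this process are independent copies of the scalar strategy. Hence
$$\langle\bar x_s,\bar x_t\rangle/N\to r_{\min(s,t)},\qquad\langle z_s,\bar x_t\rangle/N\to a_s1_{s<t}.$$
It follows that
$$y_t(\omega^*)=\bar x_t+o_P(\sqrt N),\qquad\langle z_s,n_j\rangle/\sqrt N\to1_{j=s+1}\,a_s/\omega^*_{s+1}.\tag{11}$$
If $r_1=0$, then $n_1$ is the first standard basis vector and (11) still holds.

For any fixed $\omega$, Gaussian regression gives
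$$w_s(\omega)=c_s^{-2}\Gamma_s(\omega,\omega^*)w_s(\omega^*)+\tilde w_s.$$
Given $\mathcal G_{s-1}$ and $z_s,\dots,z_T$, the vector $\tilde w_s$ is centered Gaussian with bounded covariance. These data determine every $n_j$, so $\langle\tilde w_s,y_t(\omega)\rangle=O_P(\sqrt N)$. By (9) and (11),
$$\frac{J(y_t(\omega))}N\to\sum_{s<t}\chi_s\,\Gamma_s(\omega,\omega^*)\frac{\omega_{s+1}}{\omega^*_{s+1}}\tag{12}$$
in probability. For $t=T+1$ and $\omega=\omega^*$, the limit is $\sum c_sa_s=V_T$.

We claim that
$$\nabla J(y_t(\omega^*))=\sum_{s\le t}c_sz_s+\sum_{s<t}\chi_s\big[\xi''(r_s)\bar x_s-\xi''(r_{s-1})\bar x_{s-1}\big]+o_P(\sqrt N).\tag{13}$$
On $S_t^\perp$, this follows from the definition of $w_s$ and (11). For the remaining directions, both sides of (12) are polynomials in $\omega$ of bounded degree, so their derivatives converge too. For $j\le t$, this gives
$$\frac{\langle\nabla J(y_t(\omega^*)),n_j\rangle}{\sqrt N}\to1_{j\ge2}\frac{c_{j-1}a_{j-1}}{\omega_j^*}+\omega_j^*\sum_{s<t}\chi_s\big[\xi''(r_s)1_{j\le s}-\xi''(r_{s-1})1_{j<s}\big].$$
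By (11), this agrees with (13) and proves the claim.

By (6), $\beta_t=\chi_t\xi''(r_{t-1})$ for $t\ge2$. Summation by parts turns the second sum in (13) into $\sum_{s<t}\lambda_s\bar x_s+\beta_t\bar x_{t-1}$. With (7), we obtain
$$\nabla J(\bar x_t)+\lambda_t\bar x_t-\beta_t\bar x_{t-1}=\bar h_t+o_P(\sqrt N).$$

Suppose Algorithm 1 has $x_s=\bar x_s+o_P(\sqrt N)$ for $s\le t$. By (7), it applies $\phi_t$ to $\bar h_t+o_P(\sqrt N)$. The map $\phi_t$ is bounded and continuous almost everywhere, and the coordinates of $\bar h_t$ are i.i.d. with a density. Hence $x_{t+1}=\bar x_{t+1}+o_P(\sqrt N)$. Induction, (7) and (12) give $J(x_{T+1})/N\to V_T$. ∎

## A.3 Convergence Rate of Clipped HB

Let $\bar\tau=\xi'(1)$. Let $\rho$ be the inverse of $\xi'$ on $[\xi'(0),\bar\tau]$, extended by $0$ to the left and by $1$ to the right. On that interval, $\rho$ is concave with slope at least $1/\xi''(1)$. In this section, $\kappa,C>0$ depend only on $\xi$ and may change between occurrences.

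A strategy with all $c_t>0$ embeds in continuous time. Put $\tau_t=\sum_{s\le t}c_s^2$. Using independent Brownian bridges, build a Brownian motion with $B_{\tau_t}-B_{\tau_{t-1}}=c_tZ_t$. At time $\tau$, reveal $B$ up to $\tau$ and every $\mathcal F_t$ with $\tau_t\le\tau$. Then $B$ is a Brownian motion in this filtration.

Let $q(\tau)$ be the second moment of the conditional expectation of $Y$ at time $\tau$. We have $q(\tau)\ge\mathbb EX_t^2$ for $\tau\ge\tau_{t-1}$, and $\mathbb E[YB_\tau]=\sum c_ta_t$ for $\tau\ge\tau_T$.

**Lemma A.2.** *Suppose an embedded strategy, of any length, has $Y\in\{\pm1\}$ known by time $\bar\tau$ and $q\ge\rho-\eta$ for some $\eta\ge0$. If $p=1/T+\eta<1$, then*
$$V_T\ge(1-p)^{(d+1)/2}\,\mathbb E[YB_{\bar\tau}].$$

*Proof.* Put $r_t=t/T$ and $\theta=(1-p)^{d-1}$. Sample the filtration at times $\sigma_0=0$ and $\sigma_t=\xi'(r_t)/\theta$, and use the normalized increments of $B$ as the $Z_t$. Mix with $Y\equiv1$ with probability $p$. The resulting value is $(1-p)\sqrt\theta\,\mathbb E[YB_{\bar\tau}]$.

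We have $\mathbb EX_t^2=p+(1-p)q(\sigma_{t-1})$, which is at least $r_1$ for $t=1$. For $t\ge2$, the bound $\sigma_{t-1}\ge\xi'(r_{t-1}/(1-p))$ holds because $\xi'$ has degree $d-1$ and nonnegative coefficients. Thus $\mathbb EX_t^2\ge\min\{1,p+r_{t-1}-\eta\}=r_t$. Lemma A.1(ii) applies. ∎

For the lower bound, we use a relaxed problem with $n$ steps. Set
$$\delta=\bar\tau/n,\qquad c_k=\sqrt\delta,\qquad r_k=\rho((k-1)\delta),$$
and let $A_n\le\sqrt{\bar\tau}$ be its value in Lemma A.1(ii). Testing $Y\equiv1$ gives $\mathcal P\ge\frac12\sum\lambda_k(1-r_k)$. Hence the infimum is attained at some $\lambda$, and
$$\sum_k\lambda_k(1-r_k)\le2\sqrt{\bar\tau}.\tag{14}$$
Since $U_0(0)$ is nondecreasing in $\lambda$, we may take $\lambda_k=0$ whenever $r_k=0$.

**Lemma A.3.** *For all large $n$, there are at least $\kappa n$ consecutive indices with $\lambda_k\ge\kappa\delta$.*

*Proof.* An optimal strategy maximizes $\mathcal L$, so Lemma A.1(iii) applies. Put $q_k=\mathbb EX_k^2$. Then $q_k\ge r_k$, with equality when $\lambda_k>0$, and $q_{n+1}=r_{n+1}=1$. Let $e_k=q_{k+1}-q_k$ and $L_k=\sup W_k''$.

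*Step 1: a one-step inequality.* The increment $e_k$ is the expected variance of $\phi_k(K_k+\sqrt\delta Z_k)$ given $\mathcal F_{k-1}$. Bessel's inequality for the Hermite polynomials of degrees one and two gives
$$e_k\ge\delta\,\mathbb EW_k''(K_k)^2+\tfrac12\delta^2\,\mathbb EW_k'''(K_k)^2.$$
Suppose $k\ge2$ and $\lambda_kL_k<1$. By (4), $\phi_{k-1}$ is smooth and
$$\phi_{k-1}'(H_{k-1})=\frac{W_k''(K_k)}{1-\lambda_kW_k''(K_k)}.$$
The Gaussian Poincaré inequality gives $e_{k-1}\le\delta\,\mathbb E\phi_{k-1}'(H_{k-1})^2$. Therefore
$$e_k\ge(1-\lambda_kL_k)^2e_{k-1}+\tfrac12\delta^2\,\mathbb EW_k'''(K_k)^2.\tag{15}$$

*Step 2: some multiplier is positive well before the end.* Let $m=\lfloor\nu n\rfloor$, with $\nu>0$ small enough that $r_k\ge1/2$ for $k\ge j:=n-2m$. Suppose $\lambda_k=0$ for all $k\le n-m$.

Then $W_j$ is a Gaussian smoothing of $U_{n-m}$ with variance at least $m\delta$. Since $W_j'(0)=0$, we get $|W_j'(h)|\le|h|/\sqrt{m\delta}$. Also $K_j$ is centered Gaussian with variance at most $\bar\tau$. Hence
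$$\tfrac34\,\mathbb P\big(|Z|\le\tfrac12\sqrt{m/n}\big)\le1-q_j\le1-r_j\le Cm/n.$$
This fails for small $\nu$. Fix such a $\nu$, so that $\lambda_{k_0}>0$ for some $k_0\le n-m$.

*Step 3: all later constraints are tight.* This is a discrete counterpart of the full-support argument of El Alaoui et al. (2021). The slack $q_k-r_k$ vanishes at $k_0$ and at $n+1$. Wherever it is positive, $\lambda_k=0$, so $e_k\ge e_{k-1}$ by (15).

The sequence $r_k$ is concave for $k\ge k_0$, because $r_{k_0}>0$. The slack is therefore convex along any run of positive values. Since it vanishes at both ends of the run, no such run exists. Thus $q_k=r_k$ for $k\ge k_0$, and
$$e_k\le e_{k-1}\le C\delta\qquad(n-m<k\le n).\tag{16}$$

*Step 4: a window with bounded slopes.* By (14), $\sum_{k\le n-m/2}\lambda_k\le C$. For a small constant $\eta$, put $\ell=\lfloor\eta n\rfloor$ and $\Delta=\ell\delta$. By pigeonhole, some block of $3\ell$ consecutive indices in $(n-m,n-m/2]$ has total multiplier mass $\Lambda\le C\eta$. Here $C$ does not depend on $\eta$, so we can fix $\eta$ with $\Lambda\le\sqrt\Delta/4$.

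Let $\Psi(x)=\mathbb E\operatorname{sign}(x+Z)$, which is 1-Lipschitz. Say that a nondecreasing function $f$ has *width* $s>0$ if $f=\Psi\circ g$ with $g$ being $(1/s)$-Lipschitz. Width $0$ imposes no condition. We use two facts. The first is a one-dimensional comparison in the spirit of Bakry & Ledoux (1996).

- *If $\phi_k$ has width $s$, then $W_k'$ has width $\sqrt{s^2+\delta}$.* Fix $h$. Choose a translate $f$ of $\Psi(\cdot/s)$, or of the sign if $s=0$, with $\mathbb Ef(h+\sqrt\delta Z)=W_k'(h)$. The difference $f-\phi_k$ changes sign at most once, from negative to positive. Hence $\mathbb E[Z(f-\phi_k)(h+\sqrt\delta Z)]\ge0$. This says $W_k''(h)\le\Psi'(\Psi^{-1}(W_k'(h)))/\sqrt{s^2+\delta}$, as required.
- *If $W_k'$ has width $s>\lambda_k$, then $\phi_{k-1}$ has width $s-\lambda_k$.* By (4), the map $h\mapsto h+\lambda_k\phi_{k-1}(h)$ is the inverse of $v\mapsto v-\lambda_kW_k'(v)$. It is therefore $(1-\lambda_k/s)^{-1}$-Lipschitz.

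Cap widths at $\sqrt\Delta$. Passing from $W_k'$ to $W_{k-1}'$ turns a squared width $u$ into at least $\min\{\Delta,u+\delta\}-2\sqrt\Delta\lambda_k$. After $\ell$ steps inside the block, it is at least $\Delta-2\sqrt\Delta\Lambda\ge\Delta/4$. On the first two thirds of the block, we conclude that
$$L_k\le L:=2/\sqrt\Delta\le C,\qquad L\Lambda\le1/2.$$

*Step 5: the clipping maps are uniformly nonlinear.* Let $k$ lie in the middle third, and put $\zeta=\ell^{-1/2}\sum_{j=k-\ell}^{k-1}Z_j$. Condition on $K_{k-\ell}$ and on the components of $(Z_{k-\ell},\dots,Z_{k-1})$ orthogonal to $\zeta$.

The derivative of $h\mapsto h+\lambda_j\phi_{j-1}(h)$ lies in $[1,(1-\lambda_jL)^{-1}]$, and the product of these upper bounds is at most $2$. Hence
$$\sqrt\Delta\le\partial K_k/\partial\zeta\le2\sqrt\Delta,\qquad|K_k-K_{k-\ell}-\sqrt\Delta\zeta|\le\Lambda.$$
Also $\mathbb E|K_j|\le C$ for $j\le k$. So the density of $K_k$ is bounded below on every fixed bounded interval, uniformly in $n$ and $k$.

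Choose a constant $R$ with $\mathbb P(|K_k|>R)\le1/4$. The function $W_k'$ is odd and increasing, and $\mathbb EW_k'(K_k)^2\ge1/2$, so $W_k'(R)\ge1/2$. Its average slope is therefore at least $1/(2R)$ on $[0,R]$ and at most $1/(4R)$ on $[R,3R]$. Thus $\int_0^{3R}|W_k'''|\ge1/(4R)$. The density bound and Cauchy–Schwarz give $\mathbb EW_k'''(K_k)^2\ge\kappa$.

Finally, (15) and (16) give $2\lambda_kL\cdot C\delta\ge\kappa\delta^2/2$ throughout the middle third. ∎

**Proof of Theorem 3.4**

An embedded optimal strategy for any $V_{T'}$ has $q\ge\rho$. For $T\ge2$, Lemma A.2 with $\eta=0$ and $T'\to\infty$ gives $V_T\ge(1-1/T)^{(d+1)/2}V_\infty$. Bernoulli's inequality gives the upper bound, which is trivial for $T=1$.

An embedded optimizer for $A_n$ has $q(\tau)\ge\rho(\tau-\delta)$. Since $\rho$ is uniformly continuous, Lemma A.2 gives $\limsup_nA_n\le V_\infty$.

Now embed an optimal strategy for $V_T$ and sample it on the grid of spacing $\delta$. Lemma A.1(i), with the multipliers of $A_n$, gives
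$$V_T+\frac12\sum_k\lambda_k\,(q-\rho)\big((k-1)\delta\big)\le A_n.\tag{17}$$
All summands are nonnegative. For $\xi'(0)\le\tau<\bar\tau$, let $\tau^+$ be the first of $\tau_1,\dots,\tau_T,\bar\tau$ exceeding $\tau$. Then
$$(q-\rho)(\tau)\ge\rho(\tau^+)-\rho(\tau)\ge(\tau^+-\tau)/\xi''(1).$$

The indices from Lemma A.3 span an interval $I\subset[\xi'(0),\bar\tau]$ of length at least $\kappa$. The points $\tau_t$ cut $I$ into at most $T+1$ pieces, so
$$\int_I(\tau^+-\tau)\,d\tau\ge\frac{|I|^2}{2(T+1)}.$$
The corresponding Riemann sum differs by $O(T\delta)$. Letting $n\to\infty$ in (17) gives $V_T+\kappa/T\le V_\infty$. ∎

## A.4 Comparison with Sign-Step Attacks

**Proof of Theorem 3.5(a)**

By the covering argument following (10), it suffices to obtain a positive gap near each $\omega$. If $r$ is not a maximizer in (3), choose $\lambda$ with $\mathcal P<V_T$. Otherwise take $\lambda$ from Lemma 3.2, so that $\mathcal P=V_T$ and $\lambda_T,c_{T-1},c_T>0$. We show that the average of $D_T$ in (10) is then bounded away from zero w.h.p.

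Let $\bar D=\min\{1,D_T\}$. Since $D_T(h,u)\ge\lambda_T(u^2/2-|u|)$, there is $R$ such that $\bar D=1$ for $|u|\ge R$. Also $\bar D$ is Lipschitz in $u$, uniformly in $h$.

A zero of $\bar D$ satisfies $u=W_T'(h+\lambda_Tu)$, so for each $u$ there is at most one such $h$. Put $M=3^{T-1}$. By continuity and compactness, for every $R'$,
$$\inf_{|k|\le R',\ u^1,\dots,u^M\in\mathbb R}\ \mathbb E\min_j\bar D(k+c_{T-1}Z,u^j)>0.\tag{18}$$

Given the seed, the row $(x_{1,i},\dots,x_{T,i})$ is one of $M$ known vectors $v_i^1,\dots,v_i^M$. Apart from at most $T$ coordinates, $y_T=\sum_t\theta_tx_t$ for some random $\theta\in\mathbb R^T$. On the remaining coordinates, $y_{T,i}$ is one of the numbers $\langle\theta,v_i^j\rangle$.

Truncate these numbers to $[-R,R]$ and round them to a fixed fine grid. The resulting array is determined by the position of $\theta$ relative to $O(N)$ hyperplanes. So only $O(N^T)$ arrays $(u_i^j)$ are possible.

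Write $h_{T-1}=k+c_{T-1}z_{T-1}$, where $k$ is $\mathcal G_{T-2}$-measurable. For a large constant $R'$, w.h.p. at least half the coordinates satisfy $|k_i|\le R'$. For each array, the variables $\min_j\bar D(h_{T-1,i},u_i^j)$ are independent given $\mathcal G_{T-2}$. By (18), Hoeffding's inequality and a union bound, their average exceeds a positive constant for all arrays simultaneously, w.h.p. A sufficiently fine grid makes the rounding error less than half this constant. ∎

**Proof of Theorem 3.5(b)**

Let $y$ be the output, $s_i=1-|y_i|$ and $\bar s=N^{-1}\sum_is_i$. Let $g=\nabla J(0)$, which has law $\mathcal N(0,b_1^2I)$. All constants below are independent of $T$ and $\mu$. Let $\theta>0$ be small.

*Case $\bar s\le\theta^2$.* The first $\lceil\theta T\rceil$ queries have sup-norm at most $\theta$. By (7), each corresponding momentum is a positive multiple of a vector within $C\theta\sqrt N$ of $g$. Separating the coordinates with $|g_i|\le\sqrt\theta$ shows that its sign differs from $\operatorname{sign}g$ on a fraction at most $C\sqrt\theta$.

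Coordinate $i$ takes at most $Ts_i$ steps that differ from $\operatorname{sign}y_i$. If $\operatorname{sign}y_i\ne\operatorname{sign}g_i$, each early step disagrees with at least one of these two signs. Counting pairs of coordinates and early steps bounds the fraction of such $i$ by $C\sqrt\theta+\bar s/\theta$.

Thus $\|y-\operatorname{sign}g\|\le C\theta^{1/4}\sqrt N$. Since $\operatorname{sign}g$ is a one-query attack, $J(y)/N\le V_1+C\theta^{1/4}+o_P(1)$. Fix $\theta$ so that $C\theta^{1/4}<(V_2-V_1)/2$.

*Case $\bar s>\theta^2$.* Extend the attack by querying $y$ and then $x'=y+v$, where $v_i=\pm s_i/2$ with independent random signs. We have
$$P_{T+1}v=O_P(1),\qquad\|v\|^2\ge N\theta^4/4,\qquad\langle\nabla J(y),v\rangle=O_P(\sqrt N).$$
By (7) and (8), $J(x')=J(y)+O_P(\sqrt N)$. Also by (8), given $\mathcal G_{T+1}$, the gradient $\nabla J(x')$ is a known vector plus $\sigma z+O_P(1)$. Here $z$ is standard Gaussian and, w.h.p., $\sigma^2\ge b_d^2(\theta^4/5)^{d-1}$. Therefore $\sum_is_i|\partial_iJ(x')|\ge\kappa N$ w.h.p.

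For $\eta\le1/2$, the point with coordinates $x_i'+\eta s_i\operatorname{sign}\partial_iJ(x')$ lies in $\mathbf Q$. By (7), it improves on $x'$ by at least $N(\kappa\eta-C\eta^2)$. A small fixed $\eta$ makes this gain at least $\kappa'N$ with $\kappa'>0$. Applying Theorem 3.3 to the extended attack gives
$$J(y)/N\le V_{T+2}-\kappa'+o_P(1)\le V_\infty-\kappa'+o_P(1).$$
The two cases together prove the claim. ∎
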